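\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{conc}[lemma]{Conclusion}
\newtheorem{prob}[lemma]{Problem}

\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}{\otimes}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\GE}{\Gamma\mathcal E}
\newcommand{\te}{t_{\rm ent}}
\newcommand{\tm}{t_{\rm mix}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Fractional powers and entropy decay]{Logarithmic Sobolev inequality for fractional powers of trace symmetric Markov generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $e^{-tA}$ be a trace symmetric quantum Markov semigroup on a finite von Neumann algebra, not necessarily ergodic, and let $0<\theta<1$. We prove, with dimension free constants, that three properties are equivalent: $A^\theta$ satisfies the modified logarithmic Sobolev inequality; $e^{-tA}$ halves relative entropy in finite time; $A$ satisfies a linear Poincar\'e inequality in a conditional exponential Orlicz norm. We also show that mixing in diamond norm implies the complete logarithmic Sobolev inequality for every such $A^\theta$. Both results fail at $\theta=1$.
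\end{abstract}

\maketitle

\section{Introduction}

Logarithmic Sobolev inequalities measure how quickly a Markov semigroup forgets its initial state. Gross's inequality owes much of its usefulness to its reformulations as norm estimates: it is equivalent to hypercontractivity \cite{G} and to a Poincar\'e inequality in an Orlicz space \cite{BG}, see also \cite{RZ}. For matrix valued functions Gross's form of the inequality is false \cite{BR,GJL}, and one replaces the energy by the Fisher information. In this paper we find a norm estimate equivalent to the resulting modified inequality, when the generator is a fractional power.

Throughout, $M$ is a von Neumann algebra with a normal faithful tracial state $\tau$. A \emph{symmetric semigroup} $T_t=e^{-tA}$ consists of normal unital completely positive maps on $M$ which are self-adjoint and strongly continuous on $L_2(M)$. We write $N$ for the fixed point algebra and $E$ for the trace preserving conditional expectation onto $N$, and we assume $N\ne M$. Let $M_{++}$ be the set of positive invertible elements. For $\rho\in M_+$ put
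\[ H(\rho)=\tau(\rho\ln\rho),\qquad D_N(\rho)=D(\rho\|E\rho)=H(\rho)-H(E\rho). \]
We denote by $\la(A)$ the best constant in the modified logarithmic Sobolev inequality (FLSI in the terminology of \cite{GJL})
\[ \la\, D_N(\rho)\le \I_A(\rho):=\tau(A(\rho)\ln\rho),\qquad \rho\in M_{++}\cap\dom A. \]
Every constant attached to $A$ has a \emph{complete} version, marked $cb$. This is its worst value over the generators $A\ten id_{\tilde M}$, where $\tilde M$ is any von Neumann algebra with a normal faithful tracial state. The complete logarithmic Sobolev inequality (CLSI) is the condition $\la^{cb}(A)>0$.

CLSI was introduced by Gao, Junge and LaRacuente \cite{GJL}. They showed that heat kernel bounds and a spectral gap for $A$ give a gradient condition, called $\GE$, for the powers $A^\theta$ with $0<\theta<1$, and that $\GE$ implies CLSI. Later work reached $A$ itself. CLSI holds in finite dimension \cite{GR}, and whenever $0.9E\le_{cp}T_t\le_{cp}1.1E$ for some $t$ \cite{GJLL}. On matrix algebras, Gao and Wang \cite{GW} recently obtained dimension free constants from conditional hyperboundedness and a gap. All of these conditions are sufficient and none is necessary. We ask the converse question: \emph{what does the inequality for $A^\theta$ say about $A$?}

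The answer involves two quantities. The first is the entropy half-life
\[ \te(A)=\inf\{t: D_N(T_t\rho)\le\tfrac12 D_N(\rho)\ \text{ for all }\rho\in M_+\}\in(0,\infty]. \]
It is finite exactly when $D_N(T_t\rho)\le Be^{-ct}D_N(\rho)$ for some $B,c>0$, whereas FLSI requires $B=1$. For the second, let $\Lambda(\rho)=D_N(\rho)+\tau(\rho)$ and define
\[ \|f\|_{\exp}=\sup_{0\ne\rho\in M_+}\frac{|\tau(\rho f)|}{\Lambda(\rho)},\qquad f=f^*\in L_2(M). \]
By the Gibbs variational principle, a bounded $f$ has $\|f\|_{\exp}\le1$ if and only if $\tau(e^{\ln\si\pm f})\le e$ for all invertible densities $\si\in N$. For $N=\mathbb C$ this is the usual exponential class, the dual of $L\log L$. Let $P_{\exp}(A)\le\infty$ be the best constant in
\[ \|u-Eu\|_{\exp}\le P_{\exp}(A)\,\|Au\|_{\exp},\qquad u=u^*\in\dom A. \]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every symmetric semigroup and every $0<\theta<1$
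\begin{gather}
 \frac{1-\theta}{2}\,\te(A)^{-\theta}\le\la(A^\theta)\le C\,\te(A)^{-\theta},\label{m1}\\
 C^{-1}P_{\exp}(A)\le\te(A)\le C\,P_{\exp}(A).\label{m2}
\end{gather}
The same inequalities hold between the complete versions.
\end{theorem}

In particular, CLSI for one exponent in $(0,1)$ implies CLSI for all exponents in $(0,1)$. The order $1-\theta$ in \eqref{m1} is optimal, and $A$ itself may fail FLSI. Our value of $C$ is very large. The upper bound in \eqref{m1} is a case of a more general fact: up to constants, $1/\te$ transforms under subordination like a spectral gap.

\begin{theorem}\label{bern}
There is an absolute constant $C$ such that for every symmetric semigroup and every Bernstein function $\phi\neq0$ with $\phi(0+)=0$
\[ \frac14\,\phi\Big(\frac1{\te(A)}\Big)\le\frac1{\te(\phi(A))}\le C\,\phi\Big(\frac1{\te(A)}\Big). \]
The same holds for $\te^{cb}$.
\end{theorem}

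Our third result replaces the kernel estimates of \cite{GJL} by mixing in trace norm. Let
\[ \tm(A)=\inf\{t:\|T_t-E\|_{1\to1}\le\tfrac12\}, \]
so that $\tm^{cb}$ is the mixing time in diamond norm. Let $P_\infty(A)$ be the best constant in $\|u-Eu\|_\infty\le P_\infty(A)\|Au\|_\infty$, for $u\in\dom A$ with $Au\in M$. We call $\Phi:M\to M$ \emph{admissible} if it is a unital, completely positive, trace preserving $N$-bimodule map.

\begin{theorem}\label{trace}
Every admissible map satisfies
\begin{equation}\label{dob}
 D_N(\Phi\rho)\le14\,\|\Phi-E\|_{1\to1}\,D_N(\rho),\qquad\rho\in M_+ .
\end{equation}
Every symmetric semigroup satisfies $\te\le56P_\infty\le112\,\tm$, and likewise for the complete versions. Hence, for $0<\theta<1$,
\[ \la^{cb}(A^\theta)\ge\frac{1-\theta}2\,\big(112\,\tm^{cb}(A)\big)^{-\theta}. \]
\end{theorem}

For $N=\mathbb C$, inequality \eqref{dob} is known with constant $1$, because entropy contraction is bounded by the Dobrushin coefficient \cite{HT}. That coefficient equals $1$ as soon as $N\ne\mathbb C$, so it gives no information about the complete inequality.

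There are two difficulties. An inequality for $A^\theta$ only concerns averages of $T_t\rho$ over random times, and averaging lowers entropy by itself. Moreover $E\rho$ need not commute with $\rho$, and its spectrum may be spread over arbitrarily many scales. For the first difficulty we use the argument behind the entropy difference lemma of \cite{GJLL}. For the second we write $D_N(\rho)$ as an integral of scalar functions of elements $Z_s$ which transform linearly under admissible maps.

Our manipulation of the Hessian of the entropy follows \cite{GR}. The splitting of $D_N$ into a part controlled by the gap and a square root remainder appears in \cite{GW}, and Lemma \ref{low} is a variant of \cite[Lemmas 3.1 and 3.2]{GG}. The lower bound in \eqref{m1} is the subordination argument of \cite{GJL}, run with entropy differences instead of gradient forms. The main new step is Proposition \ref{key}, which obtains entropy decay from a bound on a single space, with no gain of integrability.

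Section 2 treats random times and passes from entropy decay to norm estimates. Section 3 develops the integral formula and proves Theorem \ref{trace}. Section 4 returns from norm estimates to entropy decay, and Section 5 proves Theorems \ref{main} and \ref{bern}. Examples and open problems are in Section 6. For $0<\theta<1$ the properties are related as follows.
\[
\begin{array}{ccccccc}
\tm<\infty&\Rightarrow&P_\infty<\infty&\Rightarrow&\te<\infty&\Leftrightarrow&P_{\exp}<\infty\\[2pt]
&&&&\Updownarrow&&\\[2pt]
&&\text{FLSI for }A&\Rightarrow&\text{FLSI for }A^\theta&\Leftarrow&\GE\text{ for }A^\theta
\end{array}
\]
Since $N$ is arbitrary and all constants are absolute, the complete statements in the three theorems follow by applying the plain ones to $A\ten id_{\tilde M}$.

\section{Relative entropy and the exponential class}

\subsection{Entropy and Fisher information}
We use the following standard facts, see \cite{OP}. Klein's inequality states that $H(\rho)-\tau(\rho\ln\om)\ge\tau(\rho-\om)$ for $\rho\in M_+$ and $\om\in M_{++}$. If $\tau(\rho)=\tau(\si)$, then $\|\rho^{1/2}-\si^{1/2}\|_2^2\le D(\rho\|\si)$. For continuous $F$ we have $\tau F(x^*x)=\tau F(xx^*)$, and if $F$ is also nondecreasing then $x\le y$ implies $\tau F(x)\le\tau F(y)$.

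The functional $D_N$ is convex and homogeneous, hence subadditive. It is $L_2$-continuous on bounded subsets of $M_+$. Thus inequalities for $D_N$ may be checked on $M_{++}$, and the infimum defining $\te$ is attained when it is finite. Klein's inequality for $E\rho$ and the data processing inequality for $E$ give, respectively,
\begin{align}
 \Lambda(\rho)&\le H(\rho)-\tau(\rho\ln b)+\tau(b), &&b\in N_{++},\label{up}\\
 D_N(\rho)&\ge\tau\big(\rho(\ln\om-\ln E\om)\big), &&\om\in M_{++}.\label{down}
\end{align}

An admissible map satisfies $E\Phi=\Phi E=E$, and so it decreases $D_N$. If it is also self-adjoint on $L_2$, it is therefore a contraction for $\|\cdot\|_{\exp}$. This applies to $T_t$ and to all averages of the $T_t$. For $\rho\in M_{++}$ and $t>0$ we have
\begin{equation}\label{deb}
 \frac d{dt}D_N(T_t\rho)=-\I_A(T_t\rho).
\end{equation}
Hence $D_N(T_t\rho)\le e^{-\la(A)t}D_N(\rho)$, and in particular
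\begin{equation}\label{easy}
 \la(A)\le1/\te(A).
\end{equation}

Let $\gamma$ be the spectral gap, that is, the bottom of the spectrum of $A$ on $L_2(N)^\perp$. We recall a familiar comparison, see \cite{DL}.

\begin{lemma}\label{SV}
Let $x=x^*\in M\cap\dom A$. Let $\psi,F$ be continuous real functions on the spectrum of $x$ with $(\psi(u)-\psi(v))^2\le(u-v)(F(u)-F(v))$. Then
\[ \gamma\,\|\psi(x)-E\psi(x)\|_2^2\le\tau(A(x)F(x)). \]
\end{lemma}

\begin{proof}
The positive bilinear form $(f,g)\mapsto\tau(f(x)T_t(g(x)))$ is given by a symmetric probability measure $\nu_t$. Thus
\[ \tau\big(f(x)(I-T_t)g(x)\big)=\tfrac12\int(f(u)-f(v))(g(u)-g(v))\,d\nu_t(u,v). \]
It follows that
\[ (1-e^{-\gamma t})\|\psi(x)-E\psi(x)\|_2^2\le\tau\big(\psi(x)(I-T_t)\psi(x)\big)\le\tau\big(F(x)(I-T_t)x\big). \]
Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Random times}
An \emph{average up to time $t$} is a map $R=\int T_s\,d\nu(s)$, where $\nu$ is a probability measure on $[0,t]$. Convexity bounds $D_N(R\rho)$ from above. Symmetry gives a bound from below, by the argument of \cite[Lemma 2.1]{GJLL}.

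\begin{lemma}\label{random}
If $R$ is an average up to time $t$, then $D_N(T_t\rho)\le D_N(R\rho)$ for all $\rho\in M_+$.
\end{lemma}

\begin{proof}
Let $\rho\in M_{++}$ and $s\le t$. Put $h=(t-s)/2$ and $v=(t+s)/2$. Operator concavity of the logarithm gives $\ln T_t\rho\ge T_h(\ln T_v\rho)$. Since $T_h$ is self-adjoint,
\[ \tau(T_s\rho\,\ln T_t\rho)\ge\tau(T_{s+h}\rho\,\ln T_v\rho)=H(T_v\rho)\ge H(T_t\rho). \]
We integrate in $s$ and use Klein's inequality to get $H(R\rho)\ge\tau(R\rho\,\ln T_t\rho)\ge H(T_t\rho)$. Now subtract $H(E\rho)$.
\end{proof}

\subsection{From entropy decay to norm estimates}
For a $^*$-preserving operator $S$ on $L_2(M)$ we write $\|S\|_{\exp}=\sup\{\|Sf\|_{\exp}:\|f\|_{\exp}\le1\}$.

\begin{lemma}\label{gap}
If $S$ is $^*$-preserving, bounded and self-adjoint on $L_2(M)$, then $\|S\|_{2\to2}\le\|S\|_{\exp}$.
\end{lemma}

\begin{proof}
For $f=f^*\in M$ we have $\|f\|_{\exp}\le\|f\|_\infty$, and so
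\[ \tau(fS^{2n}f)\le\big(\Lambda(f_+)+\Lambda(f_-)\big)\|f\|_\infty\|S\|_{\exp}^{2n} \]
for all $n$. Hence the spectral measure of $S$ at $f$ is supported in $[-\|S\|_{\exp},\|S\|_{\exp}]$. Such $f$ span a dense subspace.
\end{proof}

\begin{lemma}\label{tonorm}
Let $\Phi$ be admissible and self-adjoint, and let $0<\delta\le1$. If $D_N(\Phi\rho)\le\delta D_N(\rho)$ for all $\rho\in M_+$, then $\|\Phi-E\|_{\exp}\le18\sqrt\delta\,\ln(e/\delta)$.
\end{lemma}

\begin{proof}
Let $\rho_0\in M_{++}$ with $\Lambda(\rho_0)=1$. Put $\rho=\Phi\rho_0$ and $\si=E\rho$, so that $\tau(\rho)\le1$ and $D_N(\rho)\le\delta$. Since $\tau(\rho_0(\Phi-E)f)=\tau((\rho-\si)f)$, it suffices to write $\rho-\si=\om_+-\om_-$ with $\om_\pm\ge0$ and $\Lambda(\om_\pm)\le9\sqrt\delta\ln(e/\delta)$. Take
\[ \om_\pm=\tfrac14\big(\delta^{1/4}(\rho^{1/2}+\si^{1/2})\pm\delta^{-1/4}(\rho^{1/2}-\si^{1/2})\big)^2 . \]
Their difference is $\rho-\si$. From $\|\rho^{1/2}-\si^{1/2}\|_2^2\le\delta$ and $(x+y)^2\le2x^2+2y^2$ we get
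\[ \tau(\om_\pm)\le\tfrac94\sqrt\delta,\qquad\om_\pm\le2\delta^{-1/2}(\rho+\si)\le2\delta^{-3/2}(\si+\delta\rho). \]
Let $F=\ln(\si+\delta\rho)-\ln\si\ge0$. Klein's inequality yields $\tau(\si F)\le\delta$ and $\tau(\rho F)\le D_N(\rho)+\delta\le2\delta$. Thus $\tau(\om_\pm F)\le6\sqrt\delta$. By \eqref{up} with $b=\delta\si$ and operator monotonicity of the logarithm,
\[ \Lambda(\om_\pm)\le\tau(\om_\pm F)+\tau(\om_\pm)\ln(2\delta^{-5/2})+\delta\le9\sqrt\delta\,\ln(e/\delta).\qedhere \]
\end{proof}

\section{Resolvent estimates and module maps}

\subsection{An integral formula}
Fix $\rho\in M_{++}$. Put $\si=E\rho$, $X=\rho-\si$ and $\rho_r=\si+rX$ for $0\le r\le1$. For $s>0$ define
\[ b_s=(\si+s)^{-1/2},\qquad\pi_s=\si(\si+s)^{-1},\qquad Z_s=b_sXb_s . \]
Then $EZ_s=0$, $Z_s\ge-\pi_s$ and $1+rZ_s=b_s(\rho_r+s)b_s$. Since $b_s\in N$, replacing $\rho$ by $\Phi\rho$ for an admissible $\Phi$ replaces $Z_s$ by $\Phi Z_s$.

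The function $d(r)=D_N(\rho_r)$ has derivative $d'(r)=\tau(X\ln\rho_r)$. Hence $d(0)=d'(0)=0$ and
\begin{align*}
 g(r):=d''(r)&=\int_0^\infty\tau\big(X(\rho_r+s)^{-1}X(\rho_r+s)^{-1}\big)\,ds\\
 &=\int_0^\infty\tau\big(Z_s^2(1+rZ_s)^{-2}\big)\,ds .
\end{align*}
As a function of the operator $\rho_r$, the first integral is decreasing and homogeneous of degree $-1$. Now $\rho_r/r$ decreases with $r$ and $\rho_r/(1-r)$ increases. Therefore
\begin{equation}\label{mono}
 rg(r)\ \text{is nondecreasing and}\ (1-r)g(r)\ \text{is nonincreasing}.
\end{equation}

\begin{lemma}\label{formula}
Let $m(z)=\min(z^2,|z|)$. Then
\[ (1-\ln2)\int_0^\infty\tau\,m(Z_s)\,ds\le D_N(\rho)\le2\int_0^\infty\tau\,m(Z_s)\,ds . \]
\end{lemma}

\begin{proof}
By Taylor's formula and Fubini's theorem,
\[ D_N(\rho)=\int_0^1(1-r)g(r)\,dr=\int_0^\infty\tau\big(Z_s-\ln(1+Z_s)\big)\,ds . \]
The lower bound follows from $z-\ln(1+z)\ge(1-\ln2)m(z)$ for $z>-1$. By \eqref{mono},
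\[ D_N(\rho)\le2\int_0^{1/2}g(r)\,dr=2\int_0^\infty\tau\big(Z_s^2(2+Z_s)^{-1}\big)\,ds . \]
The upper bound follows, because $2+z\ge\max(1,|z|)$ for $z\ge-1$.
\end{proof}

\subsection{Mixing in trace norm}

\begin{proof}[Proof of Theorem \ref{trace}]
Put $\eps=\|\Phi-E\|_{1\to1}$. For self-adjoint $x$ and $u\ge0$,
\[ \tau(|x|-u)_+=\min\{\|x-x'\|_1: x'=x'^*,\ \|x'\|_\infty\le u\}. \]
Let $Z=Z^*$ with $EZ=0$. Then $\Phi Z=(\Phi-E)Z$, and $\|\Phi-E\|_{\infty\to\infty}\le2$. Hence $\tau(|\Phi Z|-2u)_+\le\eps\,\tau(|Z|-u)_+$. The scalar inequalities
\[ 2\int_0^{1/2}(|z|-u)_+\,du\le m(z)\le4\int_0^{1/2}(|z|-2u)_+\,du \]
now give $\tau\,m(\Phi Z)\le2\eps\,\tau\,m(Z)$. We apply this to $Z_s$, and use Lemma \ref{formula} for $\rho$ and for $\Phi\rho$. This proves \eqref{dob}, as $4/(1-\ln2)<14$.

Let $R_t=\frac1t\int_0^tT_s\,ds$. For $f\in L_2(M)$ we have $R_tf\in\dom A$ and
\begin{equation}\label{ces}
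 AR_tf=(f-T_tf)/t,\qquad ER_tf=Ef .
\end{equation}
By symmetry, $\|R_t-E\|_{1\to1}=\|R_t-E\|_{\infty\to\infty}\le2P_\infty/t$. For $t=56P_\infty$, inequality \eqref{dob} shows that $R_t$ halves $D_N$. By Lemma \ref{random} so does $T_t$.

For $u\in\dom A$ and $t>0$ we have $u-T_tu=\int_0^tT_sAu\,ds$, and $T_{kt}u\to Eu$ in $L_2$ as $k\to\infty$. Telescoping gives
\begin{equation}\label{tele}
 u-Eu=\sum_{j\ge0}(T_t-E)^j\int_0^tT_sAu\,ds\qquad\text{in }L_2(M).
\end{equation}
Taking $t>\tm$, we obtain $P_\infty\le2\tm$. The bound on $\la^{cb}(A^\theta)$ then follows from Lemma \ref{lower} below.
\end{proof}

\subsection{Reduction to dyadic blocks}
In this subsection we assume $\gamma>0$ and $\rho\in M_{++}\cap\dom A$. The gap controls the bounded part of $Z_s$, up to a small multiple of the entropy.

\begin{lemma}\label{low}
For $0<r<1/e$,
\[ \int_0^\infty\tau\min(Z_s^2,1)\,ds\le\frac{\I_A(\rho)}{r^2\gamma}+\frac{8D_N(\rho)}{\ln(1/r)-1}. \]
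\end{lemma}

\begin{proof}
Let $\psi(z)=z/(1+rz)$, so that $\min(z^2,1)\le4\psi(z)^2$ for $z>-1$. We estimate separately the orthogonal components $\psi(Z_s)-E\psi(Z_s)$ and $E\psi(Z_s)$.

By bimodularity, $A(Z_s)=b_sA(\rho)b_s$. The resolvent formula for the logarithm and $\tau(A\rho)=0$ give
\[ \I_A(\rho)=-\int_0^\infty\tau\big(A(\rho)(\rho+s)^{-1}\big)\,ds=-\int_0^\infty\tau\big(A(Z_s)(1+Z_s)^{-1}\big)\,ds . \]
Since $(1+rz)^2\ge4r(1-r)(1+z)\ge2r(1+z)$, Lemma \ref{SV} applies to $Z_s$ with $F(z)=-\frac1{4r^2(1+z)}$. Thus
\begin{equation}\label{l1}
 \int_0^\infty\|\psi(Z_s)-E\psi(Z_s)\|_2^2\,ds\le\frac{\I_A(\rho)}{4r^2\gamma}.
\end{equation}

Put $n_s=-E\psi(Z_s)$. Then $n_s\ge0$, because $\psi(z)\le z$. Since $\psi$ is operator monotone, $\psi(Z_s)\ge\psi(-\pi_s)\ge-2\pi_s$, and so $n_s\le2\pi_s$. Therefore
\[ \tau(n_s^2)\le2\tau(\pi_sn_s)=-2\tau(\pi_s\psi(Z_s))=\frac2r\,\tau\big(\si[(\rho_r+s)^{-1}-(\si+s)^{-1}]\big). \]
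We integrate in $s$, and use $\tau(\si(\ln\si-\ln\rho_r))=rd'(r)-d(r)=\int_0^rug(u)\,du$ together with \eqref{mono}. This gives
\begin{equation}\label{l2}
 \int_0^\infty\|n_s\|_2^2\,ds\le\frac2r\int_0^rug(u)\,du\le2rg(r).
\end{equation}
Finally, \eqref{mono} implies $D_N(\rho)\ge rg(r)\int_r^1\frac{1-u}u\,du\ge rg(r)(\ln(1/r)-1)$. Adding \eqref{l1} and \eqref{l2} completes the proof.
\end{proof}

For the large part of $Z_s$ we pinch by spectral projections of $\si$. Let
\[ p_k=1_{(2^{k-1},2^k]}(\si)\in N,\qquad x_k=2^{-k}p_k\rho p_k\qquad(k\in\mathbb Z). \]
Only finitely many $p_k$ are nonzero, and $Ex_k\le1$. For $x\in M_+$ and $K\ge e$ put
\[ L_K(x)=\tau\big(x\ln_+(x/K)\big),\qquad\LL_K(\rho)=\sum_k2^kL_K(x_k). \]

\begin{lemma}\label{high}
For $K\ge e$,
\[ \int_0^\infty\tau(Z_s-29)_+\,ds\le5\ln K\,\frac{\I_A(\rho)}\gamma+32\,\LL_K(\rho). \]
\end{lemma}

\begin{proof}
Let $y=\rho^{1/2}-E(\rho^{1/2})$. Lemma \ref{SV} with $\psi(u)=2\sqrt u$ and $F=\ln$ gives $\tau(y^2)\le\I_A(\rho)/4\gamma$. By Kadison's inequality $E(\rho^{1/2})^2\le\si$, and hence
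\[ \rho\le2y^2+2\si,\qquad y^2\le2\rho+2\si . \]
The first of these gives $Z_s\le2b_sy^2b_s+1$, so that
\[ \tau(Z_s-29)_+\le2\tau(b_sy^2b_s-14)_+=2\tau(yb_s^2y-14)_+ . \]
Let $Y_k=yp_ky$ and $c_{k,s}=\sqrt{2^ks}$. We have $b_s^2\le2\sum_k(2^k+s)^{-1}p_k$ and
\[ \sum_k\frac{c_{k,s}}{2^k+s}\le\sum_k\min\big(\sqrt{2^k/s},\sqrt{s/2^k}\big)\le\frac2{1-2^{-1/2}}<7 . \]
Cutting $Y_k$ at height $c_{k,s}$, we find
\[ yb_s^2y\le14+2\sum_k(2^k+s)^{-1}\,Y_k1_{(c_{k,s},\infty)}(Y_k). \]
For a scalar $Y\ge0$ we have $\int_0^{Y^2/2^k}Y(2^k+s)^{-1}ds=Y\ln(1+4^{-k}Y^2)$. Moreover $2^{-k}Y_k$ has the same distribution as $v_k=2^{-k}p_ky^2p_k$. Hence
\[ \int_0^\infty\tau(Z_s-29)_+\,ds\le4\sum_k2^k\,\tau\big(v_k\ln(1+v_k^2)\big). \]
For scalars $v,x\ge0$ we have
\[ \ln(1+v^2)\le5\ln K+2\ln_+\frac v{4K},\qquad(2x+2)\ln_+\frac{2x+2}{4K}\le4x\ln_+\frac xK . \]
Since $v_k\le2x_k+2$, trace monotonicity gives
\[ \tau\big(v_k\ln(1+v_k^2)\big)\le5\ln K\,\tau(v_k)+8L_K(x_k). \]
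We sum over $k$ and use $\sum_k2^k\tau(v_k)=\tau(y^2)$.
\end{proof}

\begin{prop}\label{blocks}
There is an absolute constant $C_1$ such that for $\gamma>0$, $K\ge e$ and $\rho\in M_{++}\cap\dom A$
\[ \LL_K(\rho)\le D_N(\rho)\le C_1\ln K\,\frac{\I_A(\rho)}\gamma+128\,\LL_K(\rho). \]
\end{prop}

\begin{proof}
For $z\ge-1$ we have $m(z)\le29\min(z^2,1)+(z-29)_+$. Lemmas \ref{formula}, \ref{low} and \ref{high} therefore give
\[ D_N(\rho)\le\Big(\frac{58}{r^2}+10\ln K\Big)\frac{\I_A(\rho)}\gamma+\frac{464\,D_N(\rho)}{\ln(1/r)-1}+64\,\LL_K(\rho). \]
We choose $r$ so that the middle term equals $D_N(\rho)/2$. This proves the upper bound.

The pinching $\rho\mapsto\sum_kp_k\rho p_k$ fixes $\si$, so data processing gives $D_N(\rho)\ge\sum_k2^kD_N(x_k)$. Let $x'=x_k+1-Ex_k$. Then $x'\ge x_k$ and $Ex'=1$. By subadditivity,
\[ D_N(x_k)\ge D_N(x')=\tau(x'\ln x'-x'+1)\ge L_K(x')\ge L_K(x_k).\qedhere \]
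\end{proof}

\section{From norm estimates to entropy decay}

\subsection{Weighted projections}
If $N=\mathbb C$, a small projection $Q$ has $\|Q\|_{\exp}$ of order $1/|\ln\tau(Q)|$. In general this factor has to be replaced by an operator, comparable to $|\ln EQ|^{-1}$, which does not commute with $Q$.

\begin{lemma}\label{weight}
Let $Q\in M$ be a projection. Let $q_1,\dots,q_J\in N$ be orthogonal projections with sum $1$ such that $q_jE(Q)q_j\le e^{-j}q_j$. Then $a=\sum_j\sqrt j\,q_j$ satisfies $\|aQa\|_{\exp}\le12$.
\end{lemma}

\begin{proof}
Let $Q_j=1_{(e^{-j/2},1]}(q_jQq_j)\le q_j$. Since $Q_j\le e^{j/2}q_jQq_j$, we have $EQ_j\le e^{-j/2}q_j$. Thus $f=\frac12\sum_jjQ_j$ satisfies
\[ E(e^f)\le1+\sum_je^{j/2}EQ_j\le2 . \]
By \eqref{down} with $\om=e^f$, we get $\tau(\rho f)\le\Lambda(\rho)$ for all $\rho\in M_+$.

The projection $\bar Q=\sum_jQ_j$ commutes with $a$, and
\begin{align*}
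 \|Qa(1-\bar Q)\|^2&=\Big\|\sum_jj\,Q(q_j-Q_j)Q\Big\|\\
 &\le\sum_jj\,\|(q_j-Q_j)Q(q_j-Q_j)\|\le\sum_{j\ge1}je^{-j/2}<4 .
\end{align*}
Writing $Qa=Qa\bar Q+Qa(1-\bar Q)$, we obtain $0\le aQa\le2a^2\bar Q+8=4f+8$. The assertion follows.
\end{proof}

\begin{lemma}\label{tail}
Let $R$ be admissible and self-adjoint with $\|R-E\|_{\exp}\le\eps\le1$. Let $x\in M_+$ with $Ex\le1$. Then for $K\ge48$ and $n\ge1$
\[ L_K(Rx)\le2\Big(\frac1n+\frac1K+48n\eps\Big)L_{K/4}(x). \]
\end{lemma}

\begin{proof}
Put $\mu_x(u)=\tau(x1_{(u,\infty)}(x))$, so that $L_K(x)=\int_K^\infty\mu_x(u)\frac{du}u$. Fix $u\ge K$ and let
\[ Q=1_{(u,\infty)}(Rx),\qquad w=x1_{(u/4,u^n]}(x). \]
Then $EQ\le1/u$, $\tau(Q)\le\mu_{Rx}(u)/u$ and $\tau(w)\le\mu_x(u/4)$. We have $\mu_{Rx}(u)=\tau(x\,RQ)$, and splitting $x$ at $u/4$ and $u^n$ gives
\begin{equation}\label{split}
 \mu_{Rx}(u)\le\tfrac14\mu_{Rx}(u)+\mu_x(u^n)+\tfrac1u\tau(w)+\tau\big(w\,(R-E)Q\big).
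\end{equation}

To estimate the last term, take $0<\delta<1/u$. Put $\eta=\max(EQ,\delta)$ and $q_j=1_{(e^{-j-1},e^{-j}]}(\eta)$. If $q_j\neq0$, then $j>\ln u-1\ge\frac12\ln u\ge1$. Lemma \ref{weight} applies to these projections, and its weight $a$ satisfies
\[ a^2\ge\tfrac12\ln u\ge1,\qquad-\ln\eta\le2a^2 . \]
Let $\om=a^{-1}wa^{-1}$. Then $\om\le u^n$, so $H(\om)\le n\ln u\,\tau(\om)\le2n\tau(w)$. Also $-\tau(\om\ln\eta)\le2\tau(w)$. By \eqref{up} with $b=\eta$,
\[ \Lambda(\om)\le4n\tau(w)+\tau(Q)+\delta . \]
Since $R-E$ is an $N$-bimodule map, the weight passes through it:
\[ \tau\big(w\,(R-E)Q\big)=\tau\big(\om\,(R-E)(aQa)\big)\le12\eps\,\Lambda(\om). \]
Let $\delta\to0$ and insert this in \eqref{split}. Since $12\eps\tau(Q)\le\frac14\mu_{Rx}(u)$, we arrive at
\[ \mu_{Rx}(u)\le2\mu_x(u^n)+2\big(K^{-1}+48n\eps\big)\mu_x(u/4). \]
Now integrate against $du/u$ on $[K,\infty)$. The first term contributes $\frac2nL_{K^n}(x)$, which is at most $\frac2nL_{K/4}(x)$.
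\end{proof}

\subsection{The main estimate}

\begin{prop}\label{key}
Let $\eps_0=2^{-30}$. There is an absolute constant $C_0\ge1$ with the following property. If some average $R$ up to time $t>0$ satisfies $\|R-E\|_{\exp}\le\eps_0$, then $\te(A)\le C_0t$.
\end{prop}

\begin{proof}
As operators on $L_2(M)$ we have $0\le T_t-E\le R-E$. Lemma \ref{gap} therefore gives $e^{-\gamma t}\le\eps_0$, and in particular $\gamma\ge1/t$.

Let $K=n=2^{12}$, $\ell=4C_1\ln K$ and $\rho\in M_{++}$. By \eqref{deb} and the mean value theorem, there is $v\in(0,\ell t)$ such that $\rho'=T_vR\rho$ satisfies $\I_A(\rho')\le D_N(\rho)/(\ell t)$. Hence
\[ C_1\ln K\,\frac{\I_A(\rho')}\gamma\le\frac14D_N(\rho). \]
The elements $T_v\rho$ and $\rho'=R(T_v\rho)$ lie in $M_{++}\cap\dom A$ and have the same expectation. They therefore define the same projections $p_k$, and $R$ maps the blocks of the first to those of the second. Lemma \ref{tail} and the lower bound of Proposition \ref{blocks} yield
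\[ 128\,\LL_K(\rho')\le128\cdot6\cdot2^{-12}\,\LL_{K/4}(T_v\rho)\le\frac14D_N(\rho). \]
By the upper bound of Proposition \ref{blocks}, $D_N(\rho')\le\frac12D_N(\rho)$. Since $T_vR$ is an average up to time $(\ell+1)t$, Lemma \ref{random} gives $D_N(T_{(\ell+1)t}\rho)\le\frac12D_N(\rho)$. This time does not depend on $\rho$, so we may take $C_0=\ell+1$.
\end{proof}

\section{Subordinated semigroups}

Let $\phi\ne0$ be a Bernstein function with $\phi(0)=\phi(0+)=0$. It is concave and strictly positive on $(0,\infty)$. There are probability measures $\nu_u$ on $[0,\infty)$ with $e^{-u\phi(z)}=\int e^{-sz}d\nu_u(s)$, see \cite{SSV}. Thus
\[ S_u=e^{-u\phi(A)}=\int T_s\,d\nu_u(s) \]
is a symmetric semigroup with the same fixed point algebra $N$.

\begin{proof}[Proof of Theorem \ref{bern}]
Write $h=1/\te(A)$ and $h_\phi=1/\te(\phi(A))$. Suppose first that $h>0$, and let $u=4/\phi(h)$. Then $\nu_u([0,2/h))\le e^2e^{-u\phi(h)}\le\frac14$. For $s\ge2/h$ we have $D_N(T_s\rho)\le\frac14D_N(\rho)$. By convexity $S_u$ halves $D_N$, which is the lower bound.

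For the upper bound we may assume $h_\phi>0$. By Lemma \ref{tonorm} with $\delta=2^{-n}$, there is an absolute integer $n$ such that $\|S_u-E\|_{\exp}\le\eps_0/2$ for $u=n/h_\phi$. Let $z>0$ satisfy $u\phi(z)\le\eps_0/8$. Then
\[ \beta:=\nu_u((1/z,\infty))\le\frac{1-e^{-u\phi(z)}}{1-e^{-1}}\le\frac{\eps_0}4 . \]
Conditioning $\nu_u$ on $[0,1/z]$, we write $S_u=(1-\beta)R+\beta R'$. Here $R$ is an average up to time $1/z$, and both $R$ and $R'$ are contractions for $\|\cdot\|_{\exp}$. Hence $\|R-E\|_{\exp}\le\eps_0/2+2\beta\le\eps_0$, and Proposition \ref{key} applies. We have shown that
\[ \phi(z)\le\frac{\eps_0}{8n}\,h_\phi\quad\Longrightarrow\quad z\le C_0h . \]
Small $z$ satisfy the hypothesis, so $h>0$. The value $z=2C_0h$ violates the conclusion. By concavity, $\frac{\eps_0}{8n}h_\phi<\phi(2C_0h)\le2C_0\phi(h)$.
\end{proof}

For fractional powers the entropy decay is immediate, because the subordinator has jumps of every length. Put $c_\theta=\theta/\Gamma(1-\theta)$, so that $z^\theta=c_\theta\int_0^\infty(1-e^{-tz})t^{-1-\theta}dt$.

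\begin{lemma}\label{lower}
For $0<\theta<1$ we have $\la(A^\theta)\ge\frac{1-\theta}2\,\te(A)^{-\theta}$.
\end{lemma}

\begin{proof}
Let $\rho\in M_{++}\cap\dom A^\theta$. By the spectral theorem,
\[ \I_{A^\theta}(\rho)=\lim_{\delta\to0}c_\theta\int_\delta^\infty\tau\big((\rho-T_t\rho)\ln\rho\big)\frac{dt}{t^{1+\theta}} . \]
By Klein's inequality the trace is at least $D_N(\rho)-D_N(T_t\rho)$. This is always nonnegative, and it is at least $\frac12D_N(\rho)$ for $t\ge\te$. Finally, $c_\theta\int_{\te}^\infty t^{-1-\theta}dt=\te^{-\theta}/\Gamma(1-\theta)\ge(1-\theta)\te^{-\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound in \eqref{m1} is Lemma \ref{lower}. The upper bound follows from \eqref{easy} for $A^\theta$ and Theorem \ref{bern} with $\phi(z)=z^\theta$.

By \eqref{ces} we have $\|R_t-E\|_{\exp}\le2P_{\exp}/t$. Proposition \ref{key} therefore gives $\te\le2C_0\eps_0^{-1}P_{\exp}$. Conversely, suppose $\te<\infty$. By Lemma \ref{tonorm} there is an absolute integer $n$ such that $\|T_t-E\|_{\exp}\le\frac12$ for $t=n\te$. The norm $\|\cdot\|_{\exp}$ is lower semicontinuous on $L_2$, so \eqref{tele} yields $P_{\exp}\le2n\te$.
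\end{proof}

The exponent $\theta=1$ is recovered when the Fisher information decreases along the semigroup. This hypothesis was used in \cite{BGJ} together with kernel bounds, and is verified there for Fourier multipliers on group von Neumann algebras.

\begin{cor}\label{endpoint}
Suppose that $\I_A(T_t\rho)\le\I_A(\rho)$ for all $t>0$ and $\rho\in M_{++}\cap\dom A$. Then $\la(A)$ and $1/P_{\exp}(A)$ agree up to absolute constants, and $\la(A)\ge1/(224\,\tm(A))$.
\end{cor}

\begin{proof}
If $\te<\infty$, then \eqref{deb} gives $\frac12D_N(\rho)\le\int_0^{\te}\I_A(T_t\rho)\,dt\le\te\,\I_A(\rho)$. Combine this with \eqref{easy}, \eqref{m2} and Theorem \ref{trace}.
\end{proof}

\section{Examples and counterexamples}

\subsection{Tensor products}
Let $A_1+\dots+A_n$ denote the generator of a tensor product of symmetric semigroups. Tensorization of CLSI \cite{GJL} concerns $A_1^\theta+\dots+A_n^\theta$. The converse in Theorem \ref{main} allows us to treat the fractional power of the sum.

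\begin{cor}\label{tensor}
We have $\te^{cb}(A_1+\dots+A_n)\le\max_j\te^{cb}(A_j)$. Consequently, for $0<\theta<1$ and all $n$,
\[ \la^{cb}\big((A_1+\dots+A_n)^\theta\big)\ge\frac{1-\theta}{2C}\,\min_j\la^{cb}(A_j^\theta). \]
\end{cor}

\begin{proof}
The first assertion is the usual chain rule argument, and it suffices to take $n=2$. Let $t=\max_j\te^{cb}(A_j)<\infty$. Let $\Phi_j=e^{-tA_j}$ and its expectation $E_j$ act on the $j$-th factor. By data processing,
\begin{align*}
 D(\Phi_1\Phi_2\rho\|E_1E_2\rho)&=D(\Phi_2\Phi_1\rho\|\Phi_2E_1\rho)+D(\Phi_2E_1\rho\|E_2E_1\rho)\\
 &\le\tfrac12D(\rho\|E_1\rho)+\tfrac12D(E_1\rho\|E_2E_1\rho)=\tfrac12D(\rho\|E_1E_2\rho).
\end{align*}
The second assertion follows from both halves of \eqref{m1}.
\end{proof}

\subsection{Matrix algebras}
Let $M=\mathbb M_k$ with $k\ge2$. Every density on every amplification has $D_N(\rho)\le2\ln k$. Let $n=\lceil5+\log_2(2\ln k)\rceil$ and $t=n\te^{cb}$. Pinsker's inequality gives $\|T_t\rho-E\rho\|_1\le\frac14$ for these densities, and hence $\|T_t-E\|_{1\to1}\le\frac12$ at every level. We combine this with Theorem \ref{trace}.

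\begin{conc}
Every symmetric semigroup on $\mathbb M_k$ satisfies
\[ \frac{\tm^{cb}}{6+\log_2(2\ln k)}\le\te^{cb}\le112\,\tm^{cb}. \]
Thus, for fixed $0<\theta<1$, the diamond norm mixing time determines $\la^{cb}(A^\theta)$ up to a factor of order $(\ln\ln k)^\theta$ as $k\to\infty$.
\end{conc}

\subsection{Failure at the endpoint}\label{star}
The next example glues together three-state chains; compare the counterexamples in \cite{CCGP}. Let $\Omega=\{o\}\cup\{x_j,y_j:j\ge2\}$. Put $\mu(x_j)=\mu(y_j)=e^{-j}$, and give the remaining mass, which exceeds $\frac12$, to $o$. Let $B$ be the bounded, ergodic, $\mu$-reversible generator with jump rates
\[ q(x_j,y_j)=q(y_j,x_j)=q(y_j,o)=1,\qquad q(o,y_j)=e^{-j}/\mu(o). \]

\begin{prop}\label{sharp}
We have $\tm^{cb}(B)<\infty$ and $\la(B)=0$. For $0<\theta<1$,
\[ \frac{1-\theta}{672}\le\la^{cb}(B^\theta)\le\la(B^\theta)\le2(1-\theta). \]
\end{prop}

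\begin{proof}
Let $p_t$ be the transition kernel. Since $\inf_vp_1(v,o)>0$, the chain is uniformly ergodic. Norm and cb-norm agree for maps on a commutative algebra, so $\tm^{cb}(B)<\infty$. For operator valued $u$ we have
\[ u(y_j)-u(o)=Bu(x_j)+Bu(y_j),\qquad u(x_j)-u(o)=2Bu(x_j)+Bu(y_j). \]
Hence $P_\infty^{cb}(B)\le6$ and $\te^{cb}(B)\le336$. This gives the lower bound.

Let $V=\Omega\setminus\{x_j,y_j\}$. Define $\rho(x_j)=e^j$, $\rho(y_j)=e^j/j$ and $\rho=1$ on $V$. Then $D_N(\rho)\ge j-3\ln3$. For any $\mu$-reversible rates $\tilde q$ the Fisher information of $\rho$ is
\[ \sum_{\{v,w\}}\mu(v)\tilde q(v,w)(\rho(v)-\rho(w))\ln\frac{\rho(v)}{\rho(w)}\le\tilde q(x_j,y_j)\ln j+\tilde q(y_j,V)+j\,\tilde q(x_j,V). \]
For $B$ the right side is $\ln j+1$, so $\la(B)=0$.

For $B^\theta$ the rates are $\tilde q(v,w)=c_\theta\int_0^\infty p_t(v,w)t^{-1-\theta}dt$. Since $1-p_t(v,v)\le1-e^{-2t}$, the total rate at each point is at most $2^\theta$. Reaching $V$ from $x_j$ takes two jumps, so $p_t(x_j,V)\le\min(1,t^2)$ and
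\[ \tilde q(x_j,V)\le c_\theta\Big(\frac1{2-\theta}+\frac1\theta\Big)=\frac{2(1-\theta)}{\Gamma(3-\theta)}\le2(1-\theta). \]
Letting $j\to\infty$ proves the upper bound.
\end{proof}

\subsection{Free groups and the gradient condition}
Let $A_0$ be the Fourier multiplier given by the word length $|g|$ on the von Neumann algebra $L(\mathbb F_\infty)$. By \cite{HSS}, a radial multiplier $\varphi(|g|)$ with $\varphi(k)\to0$ has cb-norm equal to the trace norm of the matrix $(\varphi(i+j)-\varphi(i+j+2))_{i,j\ge0}$. For $\varphi(k)=e^{-tk}-\delta_{k,0}$ this matrix is the difference of the projections onto two unit vectors with inner product $\sqrt{1-e^{-2t}}$. Hence $\|e^{-tA_0}-E\|_{cb}=2e^{-t}$ and $\tm^{cb}(A_0)<\infty$.

On the other hand, $A_0^\theta$ fails $\GE$ for every $0<\theta<1$. By \cite[Section 7.3]{GJL}, that condition would give $\la>0$ such that
\[ -\sum_{g,h}\alpha_g\alpha_h|g^{-1}h|^\theta\ge\la\sum_g\alpha_g^2 \]
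for all finitely supported real $\alpha$ with sum zero. Take $\alpha=\sum_{k=0}^m(-1)^k\binom mk\nu_k$, where $m\ge1$ and $\nu_k$ is the uniform probability on positive words of length $k$ in the first $n$ generators. The identity element shows that the right side is at least $\la$. Two independent nonempty words begin with the same letter with probability $1/n$. Thus, as $n\to\infty$, the left side tends to
\[ -\sum_{k,l}(-1)^{k+l}\binom mk\binom ml(k+l)^\theta=c_\theta\int_0^\infty(1-e^{-t})^{2m}\frac{dt}{t^{1+\theta}} . \]
This tends to $0$ as $m\to\infty$, which is a contradiction.

FLSI and $\GE$ pass to tensor factors. Theorem \ref{trace}, Corollary \ref{tensor} and Proposition \ref{sharp} therefore give the following.

\begin{conc}
Let $A=A_0+B$ on $L(\mathbb F_\infty)\bar\ten L_\infty(\Omega)$. For every $0<\theta<1$ the power $A^\theta$ satisfies CLSI but not $\GE$, and $A$ itself fails FLSI. In particular, CLSI for $A^\theta$ follows neither from the gradient condition nor from any criterion which yields the inequality for $A$.
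\end{conc}

\subsection{Open problems}

\begin{prob}
1) What is the best constant in \eqref{dob}?

2) Does \eqref{m1} hold for semigroups which are only KMS-symmetric with respect to a state?

3) Is there a norm estimate equivalent to FLSI for $A$ itself, without the hypothesis of Corollary \ref{endpoint}?
\end{prob}

\end{document}
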